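\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Draw}{\mathrm{Draw}}
\newcommand{\cL}{\mathcal{L}}

\title{Feature Selection for Factored MDPs with\\ Logarithmic Dependence on the Number of Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A factored Markov decision process may have a huge number $n$ of features, of which only $M$ are necessary for the task and only $N$ can be influenced by the agent. We give an algorithm, Read Popular, Simulate Rare (RPSR), whose sample complexity is logarithmic in $n$ and polynomial in $M$ and $(Nd)^J$. Here $d$ is the number of values of a feature and $J$ is the in-degree of the necessary features. Neither set of features is known. The unnecessary features may have any in-degree, may depend on the necessary ones, and need not be Markov or stationary. We also prove that both $N^{\Omega(J)}$ and $\Omega(\log n)$ samples are required.
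\end{abstract}

\section{Introduction}

In supervised learning, irrelevant features are cheap. If the target depends on a few of $n$ coordinates, finding them costs a factor of about $\log n$ in samples, so a practitioner can include every feature that might help. One would like the same freedom in reinforcement learning (RL).

Guo and Brunskill (2017) set this goal for factored Markov decision processes (FMDPs). They asked for a sample complexity governed by the features that the task needs, whatever the size of the full feature set. Their theorem puts the in-degree $J$ of the necessary features in the exponent, in place of the in-degree of the whole system. The base of the exponent is still the total number of features: the bound grows as $n^{4J+O(1)}$. It also needs a finite diameter and a detectability condition, the Superset Assumption. Efroni et al.\ (2022b) later achieved $\log n$, with two costs. The unnecessary features must evolve independently of the actions and of the necessary features, and the bound is exponential in the \emph{number} of necessary features.

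We prove that neither cost is needed. Call a feature \emph{controllable} if it is a descendant of the action in the dynamic Bayesian network. Suppose that there are at most $N$ controllable features and $M$ necessary ones. With $A$ actions, $d$ values per feature and horizon or mixing time $H$, our algorithm earns $\epsilon$-optimal average reward after
\[
 (Nd)^{O(J)}\cdot \mathrm{poly}(M,A,H,1/\epsilon)\cdot\log n
\]
steps. It runs on a single trajectory. It needs no Superset Assumption, no reachability condition, no diameter for the full system and no simulator. Uncontrollable features may be necessary, may be driven by necessary features, and may drive controllable ones. A second version, with polynomial overhead, needs no knowledge of $N$, $M$, $J$ or $H$.

Our lower bounds show that $N^{\Omega(J)}$ and $\log n$ are unavoidable. Thus the features that the agent can influence have a polynomial cost, and all the others have a logarithmic one. The results concern sample complexity only, and the algorithm is not computationally efficient.

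\section{Related Work}

Kearns and Koller (1999) learn FMDPs of known structure. Unknown structure is treated by Strehl et al.\ (2007), Diuk et al.\ (2009), Chakraborty and Stone (2011) and Rosenberg and Mansour (2021). These methods model every feature, and their bounds contain the number of possible parent sets. The necessary-feature model used here is that of Guo and Brunskill (2017).

The closest bound with $\log n$ is that of Efroni et al.\ (2022b) for exogenous MDPs. It is polynomial in $d^M$ and in an inverse reachability parameter, and it has a better dependence on $\epsilon$ than ours. Their model is a special case of ours (Section~\ref{sec:main}). Exogenous block MDPs allow more general observations. The polynomial bounds known to us there scale with the number of latent states and need further conditions, such as nearly deterministic dynamics (Efroni et al., 2022a) or a local simulator (Mhammedi et al., 2024). Dietterich et al.\ (2018) and Chitnis and Lozano-P\'erez (2019) give methods for discarding uncontrollable variables, without guarantees for exploration. Maran et al.\ (2026) prove regret bounds that grow with the size of the exogenous state space.

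We borrow several tools. Sampling from exponential weights with a bonus for optimistic models follows Zhang (2022), and refuting models with test functions follows Sun et al.\ (2019). Choosing the update by a minimax argument follows exploration by optimization (Lattimore and Szepesv\'ari, 2020; Foster et al., 2022). Step 2 of Lemma~\ref{lem:ee} is a local form of the decoupling arguments of Russo and Van Roy (2016) and Xie et al.\ (2023). Lemma~\ref{lem:draw} is correlated sampling (Kleinberg and Tardos, 2002), and Lemma~\ref{lem:resample} is an inequality of Shearer type (Chung et al., 1986). To our knowledge, simulating the rarely proposed features, and the proof that this is safe, are new.

\section{Setting}

There are $n$ features with values in $[d]$, $d\ge2$, and there are $A$ actions. Time is divided into \emph{blocks} of $H$ steps. A block starts in an observed state $x_0$, which may depend on the past in any way. This covers both episodic problems and a single trajectory. At step $h\in[H]$ the learner takes an action $a_h$ and sees $x_h=(x_{h,1},\dots,x_{h,n})$. As in Guo and Brunskill (2017), rewards are represented like features. The reward at step $h$ is a known $[0,1]$-valued function of $x_h[R]$, where $R$ is a known set of features whose dynamics are unknown. We write $\bar r$ for the average reward of a block.

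A pair $(h,i)\in[H]\times[n]$ is a \emph{position}, and positions are ordered lexicographically. The \emph{past} of $(h,i)$ consists of $x_0$, the actions $a_1,\dots,a_h$, and the values at all earlier positions.

\paragraph{Models.} A \emph{model} $\theta$ has a set of features $F_\theta\supseteq R$ of size at most $M$. For each $i\in F_\theta$, it has a table giving the law of $x_{h,i}$ as a function of $a_h$ and at most $J$ parents. A parent is either $x_{h-1,j}$ with $j\in F_\theta$, or $x_{h,j}$ with $j\in F_\theta$ and $j<i$. Standard FMDPs use only the first kind. Let $p^\theta_{h,i}(x,a)$ be the law that the table gives along a trajectory $(x,a)$. A model is an MDP on $[d]^{F_\theta}$. Let $\pi_\theta$ be a deterministic optimal $H$-step policy for it, and let $V_\theta(x_0)\in[0,1]$ be the optimal expected value of $\bar r$ in it.

\paragraph{Seeds.} We describe the agent's influence by fixing the environment's randomness in advance. A \emph{seed} $e$ consists of a rule giving each $x_h$ as a function of $a_1,\dots,a_h$, and a set $C=C(e)$ of positions. The set has at most $N$ positions in each step, and the values outside $C$ do not depend on the actions. There are finitely many seeds.

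Given a distribution $P$ over seeds, let $q_{h,i}(x,a)$ be the conditional law of $x_{h,i}$ given its past. It is a ratio of $P$-probabilities of sets of seeds, so it is the same under every policy.

\section{Difficulty of Feature Selection}

This section is motivation and is not used in the proofs.

Suppose that each of $n$ features displays the progress of a different combination lock, and that one lock pays a reward. The learner must open the locks one at a time. This is why a bound must depend on the number of controllable features.

It is less clear that the remaining features are cheap. We cannot discard a feature for being uncontrollable, since the task may depend on the weather. We cannot keep everything that is correlated with the task, since there may be $n$ irrelevant features that also depend on the weather.

A third problem comes from unnecessary features that are controllable. Suppose model $j$ uses an uncontrollable feature $y_j$ and treats it as a fresh coin. A controllable feature of large in-degree can predict $y_j$, and it can do so only when the recent actions match the policy of model $j$. Then model $j$ looks correct under every policy except its own. A learner that tries and refutes these models one at a time pays for all $n$ of them.

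\subsection{Intuition for Simulating Rare Features}

Keep a distribution over models, and call a feature \emph{popular} if a fair share of the models use it. There are few popular features. Errors on them are easy to handle, since one experiment tests many models at once.

Two facts deal with the other, \emph{rare}, features. First, suppose that two models both predict a popular feature correctly, and only one of them contains $y$. Then the fresh randomness in $y$ cannot matter to that prediction. Second, a model that is not being refuted cannot claim that its rare features respond to the actions, because almost all rare features do not respond.

So the agent has no need to look at rare features. It can generate them from its current model with its own coins. Nothing in the environment can predict those coins, and the third problem disappears.

\section{Algorithm}

RPSR (Algorithm~\ref{alg:main}) keeps weights $\mu$ on a finite set $\Theta$ of models. The \emph{popularity} of feature $i$ is $m_i=\mu\{\theta:i\in F_\theta\}$, so $\sum_i m_i\le M$. In each block the algorithm draws a model and a threshold and calls Algorithm~\ref{alg:act}. We write $\beta$ for the resulting randomized policy.

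\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE \textbf{Input:} positive integers $N,M,J,H,T$ and accuracy $\epsilon\in(0,1)$
\STATE $\mu\gets$ uniform distribution on $\Theta$
\FOR{each of $T$ blocks}
\STATE Observe $x_0$ and choose tests $\phi$ satisfying \eqref{eq:lp}
\STATE Draw $\theta\sim\mu$ and $t\sim\mathrm{Unif}[\alpha,2\alpha]$, and run ReadOrSimulate$(\theta,t)$
\STATE Multiply each $\mu(\theta')$ by $\exp\big(\lambda\,[V_{\theta'}(x_0)-\tfrac2\alpha s_{\theta'}]\big)$ and normalize
\ENDFOR
\end{algorithmic}
\caption{RPSR}\label{alg:main}
\end{algorithm}

\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE $\hat x_0\gets x_0[F_\theta]$
\FOR{$h=1$ to $H$}
\STATE Take the action $a_h$ that $\pi_\theta$ prescribes at $\hat x_{h-1}$, and observe $x_h$
\FOR{$i\in F_\theta$ in increasing order}
\STATE If $m_i\ge t$, read $\hat x_{h,i}\gets x_{h,i}$. Otherwise sample $\hat x_{h,i}\sim p^\theta_{h,i}(\hat x,a)$
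\ENDFOR
\ENDFOR
\end{algorithmic}
\caption{ReadOrSimulate$(\theta,t)$}\label{alg:act}
\end{algorithm}

To set the parameters, define
\[
K=A\min\{(1+2Nd)^{2J},(1+d)^{2N}\},\qquad B=324M^6H^4K,
\]
\[
\Lambda=2H\log A+HN\log(1+Md/\alpha).
\]
Let $\alpha$ be the largest number in $(0,1/2]$ such that
\begin{equation}\label{eq:alpha}
8B\alpha(NH+\Lambda)\le\epsilon^2 .
\end{equation}
Then $1/\alpha=\tilde O(M^6H^5NK/\epsilon^2)$. Throughout, $\tilde O$ hides logarithms of $M,H,N,K,1/\epsilon$, and hides no dependence on $n$.

Let $\kappa=\epsilon\alpha/(3MH)$. The set $\Theta$ consists of the models whose table entries are multiples of $1/\lceil d/\kappa\rceil$. Every model can be rounded to one in $\Theta$ by moving each row of its tables at most $\kappa$ in total variation. Counting feature sets, parents and tables gives
\begin{equation}\label{eq:size}
\log|\Theta|\le M\log(n+1)+MJ\log(2M+1)+MAd^{J+1}\log(2+d/\kappa).
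\end{equation}
Finally, $\Gamma=5MH/\alpha$ and $\lambda=\Gamma^{-1}\sqrt{8\log|\Theta|/T}$.

\subsection{Tests}

A \emph{test} $\phi^\theta_{h,i}$ maps the past of $(h,i)$ to a vector in $[0,1]^d$. The \emph{score} of $\theta$ on the observed trajectory $(x,a)$ is
\[
s_\theta=\sum_{h\le H}\sum_{i\in F_\theta}\Big(\phi^\theta_{h,i}[x_{h,i}]-\big\langle\phi^\theta_{h,i},\,p^\theta_{h,i}(x,a)\big\rangle\Big)\in[-MH,MH].
\]
Scores use the real values of all features. A correct model has mean score zero under any tests. The algorithm chooses tests such that
\begin{equation}\label{eq:lp}
\E\Big[\sum_\theta\mu(\theta)\big(V_\theta(x_0)-\tfrac2\alpha s_\theta\big)-\bar r\ \Big|\ e\Big]\le\epsilon\qquad\text{for every seed }e,
\end{equation}
where the expectation is over a run of $\beta$ on $e$. In words, any reward that the models promise and fail to deliver must show up in their scores. This is a finite system of linear inequalities in $\phi$, and it does not involve the unknown environment. Most of the analysis goes into proving that it has a solution.

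\section{Theoretical Analysis}

We state the assumptions and derive the main theorem from the solvability of \eqref{eq:lp}. Section~\ref{sec:small} collects three general lemmas. Section~\ref{sec:replay} proves the two facts about rare features, and Section~\ref{sec:ee} uses them to solve \eqref{eq:lp}. Section~\ref{sec:free} removes the algorithm's inputs.

\subsection{Assumptions}

Both assumptions concern each block, conditionally on everything up to and including its start state.

\begin{assumption}[Control]\label{as:control}
The block is generated by a random seed, independent of the learner's fresh randomness.
\end{assumption}

\begin{assumption}[Necessary features]\label{as:necessary}
There is a model $\theta^*$, the same in all blocks, such that $q_{h,i}=p^{\theta^*}_{h,i}$ for all $h$ and all $i\in F_{\theta^*}$.
\end{assumption}

Assumption~\ref{as:necessary} holds in any FMDP with a parent-closed set of at most $M$ features that contains $R$ and has in-degree at most $J$. It implies that $V_{\theta^*}$ is the optimal value among all policies, including those that read every feature.

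Assumption~\ref{as:control} holds in any FMDP with at most $N$ controllable features: fix all the transition noise, and let $C$ be the positions of those features. With $N=n$ it is no restriction at all. The assumptions also allow the seed distribution to change adversarially between blocks.

\subsection{Main Theorem}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:control} and~\ref{as:necessary} hold. Let $\epsilon,\delta\in(0,1)$ and
\[
T\ \ge\ T_0:=\frac{4\Gamma^2}{\epsilon^2}\log\frac{|\Theta|}{\delta}
=\tilde O\left(\frac{M^{15}H^{12}N^2K^2}{\epsilon^6}\Big(\log\frac n\delta+Ad^{J+1}\Big)\right).
\]
Let $x_0^k$ and $\bar r_k$ be the start state and average reward of block $k$. With probability at least $1-\delta$, RPSR satisfies
\[
\frac1T\sum_{k=1}^T\big(V_{\theta^*}(x_0^k)-\bar r_k\big)\le3\epsilon .
\]
\end{theorem}

\begin{proof}
The tests exist by Lemma~\ref{lem:tests}. Let $\mu_k$ be the weights in block $k$, and let $\gamma_k(\theta)=V_\theta(x_0^k)-\frac2\alpha s_\theta$. These gains lie in a fixed interval of length at most $\Gamma$. Let $\bar\theta\in\Theta$ be the rounding of $\theta^*$. The bound for exponential weights holds for every sequence of gains (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2), so
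\[
\sum_k\big(\gamma_k(\bar\theta)-\langle\mu_k,\gamma_k\rangle\big)\le\Gamma\sqrt{T\log|\Theta|/2}.
\]
Set $X_k=[V_{\theta^*}(x_0^k)-\gamma_k(\bar\theta)]+[\langle\mu_k,\gamma_k\rangle-\bar r_k]$, so that $|X_k|\le\Gamma$. Condition on the start of block $k$. By Assumption~\ref{as:necessary}, $\E s_{\bar\theta}\le MH\kappa$. By Lemma~\ref{lem:sim}, $V_{\theta^*}-V_{\bar\theta}\le MH\kappa$. So the first bracket has mean at most $MH\kappa(1+2/\alpha)\le\epsilon$. The second has mean at most $\epsilon$, by \eqref{eq:lp} and Assumption~\ref{as:control}.

Azuma's inequality gives $\sum_kX_k\le2\epsilon T+\Gamma\sqrt{2T\log(1/\delta)}$ with probability at least $1-\delta$. Adding the two bounds,
\[
\sum_k\big(V_{\theta^*}(x_0^k)-\bar r_k\big)\le2\epsilon T+2\Gamma\sqrt{T\log(|\Theta|/\delta)}\le3\epsilon T .
\]
The order of $T_0$ follows from \eqref{eq:alpha} and \eqref{eq:size}.
\end{proof}

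For a single trajectory, let $U^*$ be the optimal long-run average reward. Let $H_\epsilon$ be any block length for which $V_{\theta^*}(x)\ge U^*-\epsilon$ for all $x$. The $\epsilon$-return mixing time used by Guo and Brunskill (2017) is one such length.

\begin{corollary}\label{cor:free}
There is an algorithm, given only $n,d,A$ and the reward as a function of $x[R]$, with the following property. On a single trajectory of any FMDP with parameters $N,M,J$, and for every integer $1/\epsilon\ge2$, its expected average reward over the first $\tau$ steps is at least $U^*-7\epsilon$ for all
\[
\tau\ge\mathrm{poly}\big((Nd)^J,M,A,H_\epsilon,1/\epsilon,\log n\big).
\]
\end{corollary}

Theorem~\ref{thm:main} also covers an exogenous MDP with $k$ endogenous coordinates. Factor their joint transition by the chain rule, and add a feature holding a Bernoulli rounding of the reward. Then $M=N=k+1$ and $J=2k$. Since $K\le A(1+d)^{2k+2}$, the bound is $\mathrm{poly}(d^k,A,H,1/\epsilon)\log(n/\delta)$.

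\subsection{Small Lemmas}\label{sec:small}

A \emph{noise vector} $\xi$ consists of $d$ independent exponential variables of mean one. For a distribution $p$ on $[d]$, let $\Draw(p,\xi)=\arg\min_o\xi(o)/p(o)$. It has law $p$.

\begin{lemma}[Sampling Lemma]\label{lem:draw}
$\Pr(\Draw(p,\xi)\ne\Draw(p',\xi))\le2\,\TV(p,p')$.
\end{lemma}

\begin{proof}
Let $\tau=\TV(p,p')$. If $p(o),p'(o)>0$, integrating over $\xi(o)$ shows that both draws equal $o$ with probability
\[
\Big(\sum_j\max\Big\{\frac{p(j)}{p(o)},\frac{p'(j)}{p'(o)}\Big\}\Big)^{-1}\ge\frac{\min\{p(o),p'(o)\}}{1+\tau}.
\]
Summing over $o$ gives at least $(1-\tau)/(1+\tau)\ge1-2\tau$.
\end{proof}

\begin{lemma}[Simulation Lemma]\label{lem:sim}
Let $Y_1,\dots,Y_m$ be finite-valued and adapted to a filtration. Let $\nu_j$ be the law of $Y_j$ given the preceding $\sigma$-field, and let $p_j(\cdot\mid y_{<j})$ be kernels. The total variation between the law of $Y$ and the law generated by the kernels is at most $\sum_j\E\,\TV(\nu_j,p_j(\cdot\mid Y_{<j}))$.
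\end{lemma}

\begin{proof}
Couple the two processes maximally at each step until they first differ, and take a union bound over that step.
\end{proof}

The next lemma says that a variable of small entropy can be informative about only a few of many independent sources.

\begin{lemma}[Resampling Lemma]\label{lem:resample}
Let $\xi_1,\dots,\xi_n$ be independent, let $Z$ have entropy at most $\Lambda$, and fix $\cL\subseteq[n]$. Let $\zeta$ be a copy of $\xi$ independent of $(Z,\xi)$. Write $\xi^S$ for $\xi$ with $\xi_i$ replaced by $\zeta_i$ for $i\in S$. There are numbers $c_y\ge0$, $y\in\cL$, with sum at most $\Lambda$, such that for all $F\subseteq[n]$ and $S\subseteq\cL$,
\begin{equation}\label{eq:kl}
\KL\big((Z,\xi_F)\,\big\|\,(Z,\xi^S_F)\big)\le c(F):=\sum_{y\in F\cap\cL}c_y .
\end{equation}
Consequently, every $[0,1]$-valued function $\psi$ satisfies
\begin{equation}\label{eq:transfer}
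\E\,\psi(Z,\xi^S_F)\le2\,\E\,\psi(Z,\xi_F)+2c(F).
\end{equation}
\end{lemma}

\begin{proof}
Let $W=(Z,\xi_{[n]\setminus\cL})$ and $c_y=I(\xi_y;W,\xi_{\cL\cap[y-1]})$. By independence and the chain rule,
$\sum_{y\in\cL} c_y=I(\xi_\cL;W)=I(\xi_\cL;Z\mid\xi_{[n]\setminus\cL})\le\Lambda$.

Put $E=F\cap\cL$. We may assume $S\subseteq E$. The left side of \eqref{eq:kl} equals
\[
I(\xi_S;Z,\xi_{F\setminus S})\le I(\xi_S;W\mid\xi_{E\setminus S})\le I(\xi_E;W)
=\sum_{y\in E}I(\xi_y;W,\xi_{E\cap[y-1]})\le c(F).
\]
For \eqref{eq:transfer}, let $\nu,\nu'$ be the two laws in \eqref{eq:kl}. The triangle inequality in $L^2$ gives $\sqrt{\E_{\nu'}\psi}\le\sqrt{\E_\nu\psi}+\|\sqrt\nu-\sqrt{\nu'}\|_2$. Square this and use $\|\sqrt\nu-\sqrt{\nu'}\|_2^2\le\KL(\nu\|\nu')$.
\end{proof}

\subsection{Replaying a Run}\label{sec:replay}

In this section and the next, fix $x_0$, weights $\mu$ and \emph{any} distribution $P$ over seeds. No model is assumed to be correct. The \emph{violation} of $\theta$ is
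\[
v(\theta)=\sum_{h\le H}\sum_{i\in F_\theta}\E\,\TV\big(q_{h,i}(x,a),p^\theta_{h,i}(x,a)\big),\qquad v=\E_{\theta\sim\mu}\,v(\theta),
\]
where $(x,a)$ is a run of $\beta$. The model $\theta$ being evaluated is independent of the model that drives the run.

\paragraph{Two runs on one seed.} Draw $e\sim P$. Let $(x,a)$ and $(x',a')$ be runs of $\beta$ on $e$ with independent internal randomness. They agree outside $C$. The second run is only a device of the proof.

Given the first run, draw independently for each position a noise vector $\xi_{h,i}$ conditioned on
\[
\Draw(q_{h,i}(x,a),\xi_{h,i})=x_{h,i}.
\]
Given its past and the earlier noise vectors, $x_{h,i}$ has law $q_{h,i}(x,a)$. Hence $\xi_{h,i}$ is an unconditioned noise vector, independent of that past and of the earlier vectors. In particular the columns $\xi_i=(\xi_{h,i})_{h\le H}$ are independent. Let $\zeta$ be a fresh array of noise vectors.

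Let $\cL=\{i:m_i<2\alpha\}$, and let $C^+$ be the set of positions in $C$ whose feature is not in $\cL$. Put
\[
Z=(a,\ a',\ C^+,\ x'[C^+]).
\]
At most $M/(2\alpha)$ features lie outside $\cL$. So $Z$ takes at most $A^{2H}(1+Md/\alpha)^{HN}$ values, and its entropy is at most $\Lambda$. We use Lemma~\ref{lem:resample} with this $Z$, $\xi$, $\zeta$ and $\cL$.

\paragraph{Replays.} Given a model $\theta$ and an array $\omega$ of noise vectors, define the \emph{replay} $u=u^\theta(\omega)$ on the features $F_\theta$ by
\[
u_0=x_0[F_\theta],\qquad u_{h,i}=\Draw\big(p^\theta_{h,i}(u,a),\omega_{h,i}\big).
\]
Let $u'^{\,\theta}(\omega)$ be the completed replay with its entries in $C^+$ overwritten by those of $x'$. Define the \emph{forecasts}
\[
f^\theta_{h,i}(\omega)=p^\theta_{h,i}\big(u^\theta(\omega),a\big),\qquad
f'^{\,\theta}_{h,i}(\omega)=p^\theta_{h,i}\big(u'^{\,\theta}(\omega),a'\big).
\]
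All of these are functions of $(Z,\omega_{F_\theta})$. The forecasts at $(h,i)$ use $\omega$ only at earlier positions.

Let $G_\theta$ be the event that $u^\theta(\xi)=x[F_\theta]$ and that no position of $C$ has its feature in $F_\theta\cap\cL$. On $G_\theta$, every position of $F_\theta$ outside $C^+$ is outside $C$. Therefore
\begin{equation}\label{eq:good}
u'^{\,\theta}(\xi)=x'[F_\theta],\quad f^\theta_{h,i}(\xi)=p^\theta_{h,i}(x,a),\quad f'^{\,\theta}_{h,i}(\xi)=p^\theta_{h,i}(x',a')\qquad\text{on }G_\theta .
\end{equation}
Apply Lemma~\ref{lem:draw} at the first position where the replay and the run differ. This gives $\Pr(u^\theta(\xi)\ne x[F_\theta])\le2v(\theta)$. Define
\[
\eta(\theta)=\Pr(G_\theta^c)+v(\theta)+c(F_\theta),\qquad \eta=3v+2\alpha(NH+\Lambda).
\]
Each feature of $\cL$ belongs to $F_\theta$ with $\mu$-probability less than $2\alpha$. Since $|C|\le NH$ and $\sum_yc_y\le\Lambda$,
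\begin{equation}\label{eq:eta}
\E_{\theta\sim\mu}\,\eta(\theta)\le\eta .
\end{equation}

We now prove the first fact: the noise of the simulated features hardly affects the features that are read. For $i\in F_\theta$, let
\[
Y^\theta_i(\omega)=\big(u^\theta_{h,i}(\omega),\,f'^{\,\theta}_{h,i}(\omega)\big)_{h\le H}.
\]
Define a metric $D\le1$ on such records. It equals $1$ if some value differs, and otherwise it is the largest total variation between corresponding forecasts.

\begin{lemma}[No-Influence Lemma]\label{lem:influence}
Draw $\theta\sim\mu$ and $t\sim\mathrm{Unif}[\alpha,2\alpha]$, independently of each other and of everything above. Let $L=\{y\in F_\theta:m_y<t\}$. Then
\[
\E\sum_{i\in F_\theta\setminus L}D\big(Y^\theta_i(\xi),Y^\theta_i(\xi^L)\big)\le16M^2\eta .
\]
\end{lemma}

\begin{proof}
Fix two models $\theta,\theta'$ that contain $i$. On $G_\theta\cap G_{\theta'}$ both replays reproduce the real values of $i$. By \eqref{eq:good}, the forecasts in the two records are then the models' predictions along the second run. Comparing each prediction with $q_{h,i}(x',a')$ gives
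\[
\E\,D\big(Y^\theta_i(\xi),Y^{\theta'}_i(\xi)\big)\le\Pr(G_\theta^c)+\Pr(G_{\theta'}^c)+v(\theta)+v(\theta').
\]
Apply \eqref{eq:transfer} with $F=F_\theta\cup F_{\theta'}$. For every $S\subseteq\cL$,
\begin{equation}\label{eq:pair}
\E\,D\big(Y^\theta_i(\xi^S),Y^{\theta'}_i(\xi^S)\big)\le2\eta(\theta)+2\eta(\theta').
\end{equation}

Let $y\in\cL$ with $m_y<m_i$. If $y\notin F_{\theta'}$, then $Y^{\theta'}_i(\xi^S)=Y^{\theta'}_i(\xi^{S\cup\{y\}})$. Two uses of \eqref{eq:pair} then give
\[
\Delta(S,y):=\E\,D\big(Y^\theta_i(\xi^S),Y^\theta_i(\xi^{S\cup\{y\}})\big)\le4\eta(\theta)+4\eta(\theta').
\]
Draw $\theta'$ from $\mu$ conditioned on $i\in F_{\theta'}$, and let $\eta_i$ be the mean of $\eta(\theta')$. This model omits $y$ with probability at least $1-m_y/m_i$. Since $\Delta(S,y)$ does not depend on $\theta'$,
\begin{equation}\label{eq:one}
(1-m_y/m_i)\,\Delta(S,y)\le4\eta(\theta)+4\eta_i .
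\end{equation}
The random threshold supplies the factor on the left. With $m'=\min\{m_i,2\alpha\}>m_y$,
\begin{equation}\label{eq:thr}
\Pr(m_y<t\le m_i)\le\frac{m'-m_y}{\alpha}\le2\Big(1-\frac{m_y}{m'}\Big)\le2\Big(1-\frac{m_y}{m_i}\Big).
\end{equation}

Order $F_\theta$ by increasing popularity, and let $S_y$ be the set of features before $y$. The set $L$ is an initial segment of this order, and $L\subseteq\cL$. Replace its columns one at a time. For fixed $\theta$ and $i$, \eqref{eq:one} and \eqref{eq:thr} give
\[
\E\Big[\mathbf 1\{i\notin L\}\,D\big(Y^\theta_i(\xi),Y^\theta_i(\xi^L)\big)\Big]
\le\sum_{\substack{y\in F_\theta\cap\cL\\ m_y<m_i}}\Pr(m_y<t\le m_i)\,\Delta(S_y,y)\le8M(\eta(\theta)+\eta_i).
\]
Sum over $i\in F_\theta$ and average over $\theta$. The result follows from \eqref{eq:eta}, because
$\E_\theta\sum_{i\in F_\theta}\eta_i=\sum_im_i\eta_i=\E_\theta[|F_\theta|\,\eta(\theta)]\le M\eta$.
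\end{proof}

The second fact is that a model's forecast for a rare feature is nearly the same in the two runs, although the runs take different actions.

\begin{lemma}[No-Control Lemma]\label{lem:control}
For every $\theta$, $h$, $y\in F_\theta\cap\cL$ and $S\subseteq\cL$,
\[
\E\,\TV\big(f^\theta_{h,y}(\xi^S),f'^{\,\theta}_{h,y}(\xi^S)\big)^2\le32\,\eta(\theta).
\]
\end{lemma}

\begin{proof}
For distributions $p,p'$ on $[d]$, let $\tau=\TV(p,p')$ and $\sigma=\mathrm{sign}(p-p')\in\{-1,0,1\}^d$. For $o\in[d]$ put
\[
w(p,p',o)=\tau\big(\langle p,\sigma\rangle-\sigma(o)\big)-\tau^2/2 .
\]
Then $|w|\le5/2$. If $o\sim p$, Hoeffding's lemma gives $\E\exp w\le1$. Since $\langle p-p',\sigma\rangle=2\tau$,
\begin{equation}\label{eq:w}
w(p,p',o)+w(p',p,o)=\tau^2 .
\end{equation}

Let $W(\omega)=w\big(f^\theta_{h,y}(\omega),f'^{\,\theta}_{h,y}(\omega),u^\theta_{h,y}(\omega)\big)$. For $\omega=\xi^{\{y\}}$, the third argument is drawn from the first using $\zeta_{h,y}$, which is independent of the pair of forecasts. So $\E\exp W(\xi^{\{y\}})\le1$. Recall the variational inequality $\E_\nu W\le\KL(\nu\|\nu')+\log\E_{\nu'}\exp W$. Together with \eqref{eq:kl}, it gives $\E\,W(\xi)\le c(F_\theta)$.

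Write $p=p^\theta_{h,y}(x,a)$ and $p'=p^\theta_{h,y}(x',a')$. By \eqref{eq:good},
\[
\E\,w(p,p',x_{h,y})\le c(F_\theta)+5\Pr(G_\theta^c).
\]
The two runs are exchangeable, so the same bound holds for $\E\,w(p',p,x'_{h,y})$.

On $G_\theta$ the position $(h,y)$ is outside $C$, so $x_{h,y}=x'_{h,y}$. By \eqref{eq:w}, the two terms then add up to $\TV(f^\theta_{h,y}(\xi),f'^{\,\theta}_{h,y}(\xi))^2$. Off $G_\theta$ they add up to at least $-5$, while this square is at most $1$. Hence
\[
\E\,\TV\big(f^\theta_{h,y}(\xi),f'^{\,\theta}_{h,y}(\xi)\big)^2\le2c(F_\theta)+16\Pr(G_\theta^c).
\]
By \eqref{eq:transfer}, the quantity in the lemma is at most $6c(F_\theta)+32\Pr(G_\theta^c)\le32\eta(\theta)$.
\end{proof}

\subsection{ReadOrSimulate}\label{sec:ee}

So far each model has been judged on runs that it did not drive. We now pass to its own run.

\begin{lemma}[Explore or Exploit Lemma]\label{lem:ee}
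For every $x_0$, $\mu$ and $P$, a run of $\beta$ satisfies
\[
\E_{\theta\sim\mu}V_\theta(x_0)-\E\,\bar r\ \le\ \frac v\alpha+\sqrt{B\eta}\ \le\ \epsilon+\frac{2v}\alpha .
\]
\end{lemma}

\begin{proof}
Draw $\theta$ and $t$, and define $L$, as in Lemma~\ref{lem:influence}. For each $i$ with $m_i\ge\alpha$, draw an independent \emph{witness} $\theta_i$ from $\mu$ conditioned on containing $i$.

Run ReadOrSimulate$(\theta,t)$ on the same seed $e$, sampling position $(h,i)$ by $\Draw$ with the vector $\zeta_{h,i}$. Call the resulting trajectory $(x^\circ,a^\circ)$ and the internal trajectory $\hat x$. Given $e$, the trajectory $(x^\circ,a^\circ)$ has the same law as $(x',a')$.

For any trajectory $(z,b)$, let $\tilde z$ equal $u^\theta(\xi^L)$ on $L$ and $z$ on $F_\theta\setminus L$. Define
\[
g_{h,i}(z,b)=\begin{cases}
\TV\big(p^\theta_{h,i}(\tilde z,b),\ f^\theta_{h,i}(\xi^L)\big),&i\in L,\\[2pt]
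\TV\big(p^\theta_{h,i}(\tilde z,b),\ p^{\theta_i}_{h,i}(z,b)\big),&i\in F_\theta\setminus L.
\end{cases}
\]
These functions do not involve the second run. Sums over $(h,i)$ below range over $[H]\times F_\theta$.

\medskip\noindent\emph{Step 1: from reward to forecast errors.}
Reward features have popularity $1$, so they are read, and $\bar r$ is the reward of $\hat x$. Condition on $\theta$, $t$, and the real values and vectors $\zeta$ at the positions before $(h,i)$. Then $\hat x_{h,i}$ has law $p^\theta_{h,i}(\hat x,a^\circ)$ if $i\in L$, and law $q_{h,i}(x^\circ,a^\circ)$ otherwise. By Lemma~\ref{lem:sim},
\[
\E V_\theta(x_0)-\E\,\bar r\le\E\sum_{h,\,i\notin L}\TV\big(q_{h,i}(x^\circ,a^\circ),p^\theta_{h,i}(\hat x,a^\circ)\big).
\]
Insert $p^{\theta_i}_{h,i}(x^\circ,a^\circ)$ by the triangle inequality. The witness $\theta_i$ is independent of the run. Its law has density at most $1/\alpha$ with respect to $\mu$ and is supported on models containing $i$. So the terms $\TV(q_{h,i},p^{\theta_i}_{h,i})$ contribute at most $v/\alpha$.

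If $\hat x=u^\theta(\xi^L)$ on $L$, then $\hat x=\widetilde{x^\circ}$, and the remaining terms equal $g_{h,i}(x^\circ,a^\circ)$. Otherwise their sum is at most $MH$. At the first position $(h,i)$, $i\in L$, where the two differ, we have
\[
\Draw\big(p^\theta_{h,i}(\widetilde{x^\circ},a^\circ),\zeta_{h,i}\big)\ne\Draw\big(f^\theta_{h,i}(\xi^L),\zeta_{h,i}\big).
\]
Both distributions use $\zeta$ only at earlier positions. By Lemma~\ref{lem:draw}, a difference occurs with probability at most $2\,\E\sum_{h,\,i\in L}g_{h,i}(x^\circ,a^\circ)$. Therefore
\begin{equation}\label{eq:s1}
\E V_\theta(x_0)-\E\,\bar r\le\frac v\alpha+2MH\;\E\sum_{h,i}g_{h,i}(x^\circ,a^\circ).
\end{equation}

\noindent\emph{Step 2: from the model's own run to the second run.}
Fix $h$ and $k\le M$, and let $i$ be the $k$th feature of $F_\theta$. Let $Q$ be the set of positions in $C$ that are parents of $(h,i)$ in $\theta$ or, when $i\notin L$, in $\theta_i$. If there is no $k$th feature, take $g_{h,i}=0$ and $Q=\emptyset$. On trajectories produced by the seed $e$, the value $g_{h,i}(z,b)$ depends on $(z,b)$ only through $(z[Q],b_h)$.

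Call $(Q,z[Q],b_h)$ a \emph{pattern}. The set $Q$ contains at most $2J$ of the at most $2N$ positions of $C$ in steps $h-1$ and $h$. So, given $e$, at most $A\sum_{j\le2J}\binom{2N}{j}d^j\le K$ patterns are possible. For a fixed pattern $(Q_0,o,b_0)$ let
\[
\rho_e(Q_0,o,b_0)=\Pr\big(x'[Q_0]=o,\ a'_h=b_0\mid e\big),
\]
and put $\rho^\circ=\rho_e(Q,x^\circ[Q],a^\circ_h)$. Given $e$, the runs $(x^\circ,a^\circ)$ and $(x',a')$ have the same law. So the pattern $(Q,x^\circ[Q],a^\circ_h)$ takes any fixed value with probability at most $\rho_e$ of that value. Hence $\E[1/\rho^\circ]\le K$.

Let $\mathcal F$ be generated by $e$, the first run, $\xi$, $\zeta$, $\theta$, $t$ and the witnesses. It determines $Q$, the function $g_{h,i}$ and the run $(x^\circ,a^\circ)$. Given $e$, the second run is independent of $\mathcal F$, so
\[
\E\big[g_{h,i}(x',a')^2\mid\mathcal F\big]\ge\rho^\circ\,g_{h,i}(x^\circ,a^\circ)^2 .
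\]
By Cauchy--Schwarz, $\E\,g_{h,i}(x^\circ,a^\circ)\le\sqrt{K\,\E\,g_{h,i}(x',a')^2}$. Summing over $h$ and $k$,
\begin{equation}\label{eq:s2}
\E\sum_{h,i}g_{h,i}(x^\circ,a^\circ)\le\Big(KMH\;\E\sum_{h,i}g_{h,i}(x',a')^2\Big)^{1/2}.
\end{equation}

\noindent\emph{Step 3: errors along the second run.}
Let $G$ be the event that $G_\theta$ holds and that $u^\theta(\xi^L)=u^\theta(\xi)$ on $F_\theta\setminus L$. By \eqref{eq:eta} and Lemma~\ref{lem:influence}, $\Pr(G^c)\le17M^2\eta$. So $G^c$ contributes at most $17M^3H\eta$ to $\E\sum_{h,i}g_{h,i}(x',a')^2$.

On $G$ we have $\widetilde{x'}=u'^{\,\theta}(\xi^L)$, by three cases.
\begin{itemize}
\item A position of $L$ is not in $C^+$, so both sides equal $u^\theta(\xi^L)$ there.
\item At a position of $F_\theta\setminus L$ in $C^+$, both sides equal $x'$.
\item Any other position of $F_\theta$ is outside $C$, so there $x'=x=u^\theta(\xi)=u^\theta(\xi^L)$.
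\end{itemize}
Hence $p^\theta_{h,i}(\widetilde{x'},a')=f'^{\,\theta}_{h,i}(\xi^L)$ on $G$. By Lemma~\ref{lem:control}, the terms with $i\in L$ contribute at most $32MH\eta$ on $G$.

For $i\notin L$, \eqref{eq:good} shows that on $G$,
\[
g_{h,i}(x',a')^2\le g_{h,i}(x',a')\le D\big(Y^\theta_i(\xi),Y^\theta_i(\xi^L)\big)+\TV\big(p^\theta_{h,i}(x',a'),p^{\theta_i}_{h,i}(x',a')\big).
\]
The first terms contribute at most $16M^2H\eta$, by Lemma~\ref{lem:influence}. In the second terms, insert $q_{h,i}(x',a')$. The part involving $\theta$ contributes at most $v$. So does the part involving $\theta_i$, because the probability $m_i$ that $i\in F_\theta$ cancels the density $1/m_i$ of the witness. Since $2v\le\eta$, we obtain
\begin{equation}\label{eq:s3}
\E\sum_{h,i}g_{h,i}(x',a')^2\le(17+32+17)M^3H\eta\le81M^3H\eta .
\end{equation}

Combining \eqref{eq:s1}--\eqref{eq:s3} bounds the gap by $v/\alpha+18M^3H^2\sqrt{K\eta}=v/\alpha+\sqrt{B\eta}$. Finally, \eqref{eq:alpha} gives
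\[
\sqrt{B\eta}\le\frac\epsilon2+\sqrt{3Bv}\le\epsilon+\frac{3Bv}{2\epsilon}\le\epsilon+\frac v\alpha .\qedhere
\]
\end{proof}

\begin{lemma}[Test Lemma]\label{lem:tests}
For every $x_0$ and $\mu$, the system \eqref{eq:lp} has a solution.
\end{lemma}

\begin{proof}
Let $\Psi(P,\phi)$ be the left side of \eqref{eq:lp}, averaged over $e\sim P$. It is affine in each argument. The first argument ranges over a finite-dimensional simplex, and the second over a finite-dimensional cube.

For a given $P$, let $\phi^\theta_{h,i}$ be the indicator of the values to which $q_{h,i}$ gives more mass than $p^\theta_{h,i}$. Then $\E s_\theta=v(\theta)$, so $\Psi(P,\phi)\le\epsilon$ by Lemma~\ref{lem:ee}. Thus $\max_P\min_\phi\Psi\le\epsilon$. The minimax theorem gives one $\phi$ that works for every $P$, including the point masses.
\end{proof}

\subsection{Unknown Parameters}\label{sec:free}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
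A \emph{setting} is an admissible tuple of integers $(N,M,J,H,1/\epsilon)$. Its \emph{cost} is $H\lceil T_0\rceil$ steps, with $\delta=\epsilon$. We run stages $b=2,4,8,\dots$. A setting is eligible in stage $b$ if its five entries and its cost are at most $b$. So at most $b^5$ settings are eligible.

Stage $b$ has $b^8$ rounds of $b^2$ steps. In each round the bandit algorithm Exp3 selects an eligible setting. We run RPSR from scratch with that setting as many complete times as fit, and report the round's average reward to Exp3. We act arbitrarily in the leftover steps, or if no setting is eligible.

With at most $m$ arms and a learning rate tuned for $s$ rounds, Exp3 has expected regret $O(\sqrt{sm\log m})$ against any fixed arm over any prefix of the rounds. This holds even when rewards depend on past play (Auer et al., 2002). Here it amounts to $O(b^9)$ total reward per stage.

Fix $\epsilon$. Let $b_0$ be the first stage in which the true setting $(N,M,J,H_\epsilon,1/\epsilon)$ is eligible. By Theorem~\ref{thm:main}, a complete run with this setting has expected average reward at least $U^*-5\epsilon$ from any start. Fewer than $b$ steps of a round are left over, and $1/b\le\epsilon$. So in every round of a stage $b\ge b_0$, this arm has conditional mean at least $U^*-6\epsilon$.

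The stages before $b_0$ last $O(b_0^{10})$ steps, and every stage begun by step $\tau$ has $b=O(\tau^{1/10})$. The expected total reward is therefore at least
\[
\tau(U^*-6\epsilon)-O\big(\tau^{9/10}+b_0^{10}\big).
\]
This is at least $\tau(U^*-7\epsilon)$ once $\tau$ exceeds a constant multiple of $(b_0/\epsilon)^{10}$. By Theorem~\ref{thm:main}, $b_0$ is polynomial in the stated quantities.
\end{proof}

\section{Lower Bounds}

Two elementary constructions show that $N$ and $n$ enter Theorem~\ref{thm:main} in the right way. Both are FMDPs with $A=d=2$.

\begin{theorem}\label{thm:lower}
Fix any learner.
\begin{enumerate}
\item Let $J\ge2$ and $N\ge4J$. There is an episodic FMDP with in-degree $J$, at most $N$ controllable features, $M,H=O(J\log N)$ and optimal value $1/2$, in which the learner, with probability at least $1/2$, earns nothing in its first $\lfloor\frac12(N/4J)^J\rfloor$ blocks.
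\item There is an FMDP with $n$ features, $N=J=1$, $M=2$ and optimal value $1$, in which the learner's expected average reward over the first $\tau$ steps is at most $3/4$, for any given $\tau\le\log_2((n-1)/4)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $\ell=\lfloor\log_2(N/2J)\rfloor$ and $H=2J\ell$. Take a shift register of features $c_0,\dots,c_{(J-1)\ell}$, with $c_j$ on exactly at step $j$. For each $j\in[J]$, attach to the root $c_{(j-1)\ell}$ a complete binary tree of features of depth $\ell$, all initially off. A tree node is on if its parent was on at the previous step and the action matches its branch. In addition, a leaf stays on once it is on. Thus the first $J\ell$ actions select one leaf in each tree.

The reward feature is the conjunction of the previous values of $J$ secret leaves, one per tree. At most $J2^{\ell+1}\le N$ features are controllable. The register, the $J$ secret paths and the reward form a necessary set of size $O(J\ell)$.

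One of the $2^{J\ell}\ge(N/4J)^J$ action strings earns $\bar r=1/2$, and the others earn nothing. Until that string is played, the observations do not depend on it. Choose it uniformly. In the stated number of blocks it is played with probability at most $1/2$, so the same holds for some fixed choice.

(2) Let $n-1$ features be fresh fair coins at every step, including the start. Let the reward be $\mathbf 1\{a_h=x_{h-1,i^*}\}$, with $i^*$ uniform. The first $\tau$ rewards are determined by the learner's randomness, the $(n-1)\times\tau$ matrix of coins, and the string $y$ in row $i^*$.

Given the matrix, $y$ follows the empirical distribution of the rows. The expected total variation between that distribution and the uniform one is at most $\frac12\sqrt{2^\tau/(n-1)}\le\frac14$. If $y$ were uniform and independent of the matrix, each reward would have mean $1/2$. So the expected average reward is at most $3/4$ for random $i^*$, and hence for some fixed $i^*$.
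\end{proof}

\section{Discussion and Conclusion}

Feature selection in FMDPs costs $N^{\Theta(J)}$ in the number of features that the agent can influence, and $\Theta(\log n)$ in the total number. The exponent is the in-degree of the necessary features alone. The other features need no independence, sparsity or stationarity. The algorithm never identifies the necessary set or the controllable set, and in general neither can be identified.

Several questions remain. The exponent of $N$ lies between $J$ and $4J+2$. We have not optimized the powers of $M$, $H$ and $1/\epsilon$, and we do not know whether the rate $\epsilon^{-2}$ is compatible with $\log n$ in this generality. RPSR enumerates models and solves a very large linear system, so a version that is efficient given a planner would be valuable.

Finally, our bound gives no saving in $n$ when every feature responds to the agent, as when it moves a camera. Theorem~\ref{thm:lower} shows that this case needs some other structure. Exogenous block MDPs are one candidate, and we do not resolve whether they have polynomial sample complexity in general.

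\section*{References}
\small
\begin{description}\setlength{\itemsep}{0pt}
\item[] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Computing}, 2002.
\item[] N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\item[] D. Chakraborty and P. Stone. Structure learning in ergodic factored MDPs without knowledge of the transition function's in-degree. \emph{ICML}, 2011.
\item[] R. Chitnis and T. Lozano-P\'erez. Learning compact models for planning with exogenous processes. arXiv:1909.13870, 2019.
\item[] F. Chung, R. Graham, P. Frankl and J. Shearer. Some intersection theorems for ordered sets and graphs. \emph{J. Combinatorial Theory A}, 1986.
\item[] T. Dietterich, G. Trimponias and Z. Chen. Discovering and removing exogenous state variables and rewards for reinforcement learning. \emph{ICML}, 2018.
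\item[] C. Diuk, L. Li and B. Leffler. The adaptive $k$-meteorologists problem and its application to structure learning and feature selection in reinforcement learning. \emph{ICML}, 2009.
\item[] Y. Efroni, D. Misra, A. Krishnamurthy, A. Agarwal and J. Langford. Provable RL with exogenous distractors via multistep inverse dynamics. arXiv:2110.08847; \emph{ICLR}, 2022a.
\item[] Y. Efroni, D. Foster, D. Misra, A. Krishnamurthy and J. Langford. Sample-efficient reinforcement learning in the presence of exogenous information. \emph{COLT}, 2022b.
\item[] D. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. \emph{NeurIPS}, 2022.
\item[] Z. D. Guo and E. Brunskill. Sample efficient feature selection for factored MDPs. arXiv:1703.03454, 2017.
\item[] M. Kearns and D. Koller. Efficient reinforcement learning in factored MDPs. \emph{IJCAI}, 1999.
\item[] J. Kleinberg and \'E. Tardos. Approximation algorithms for classification problems with pairwise relationships. \emph{J. ACM}, 2002.
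\item[] T. Lattimore and C. Szepesv\'ari. Exploration by optimisation in partial monitoring. \emph{COLT}, 2020.
\item[] D. Maran, D. Salaorni and M. Restelli. Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862, 2026.
\item[] Z. Mhammedi, D. Foster and A. Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.
\item[] A. Rosenberg and Y. Mansour. Oracle-efficient regret minimization in factored MDPs with unknown structure. \emph{NeurIPS}, 2021.
\item[] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 2016.
\item[] A. Strehl, C. Diuk and M. Littman. Efficient structure learning in factored-state MDPs. \emph{AAAI}, 2007.
\item[] W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal and J. Langford. Model-based RL in contextual decision processes. \emph{COLT}, 2019.
\item[] T. Xie, D. Foster, Y. Bai, N. Jiang and S. Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.
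\item[] T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. \emph{SIAM J. Mathematics of Data Science}, 2022.
\end{description}

\end{document}
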